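# Solving Asymptotic Linear Programs and Markov Decision Chains Exactly by Real Rank-One Updates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a linear program with $m$ equations and $n\geqslant m$ nonnegative variables, whose coefficients are real polynomials of fixed degree in a large parameter $t$. Suppose we are given $q$ and $\Gamma$ such that the nonzero entries of some optimal solution behave like $\xi t^k$, with $|k|\leqslant q$ and $1/\Gamma\leqslant\xi\leqslant\Gamma$. We find an exact optimal solution with $\tilde O((q+1)n\log 2\Gamma)$ rank-one updates of a real matrix, each as cheap as an ordinary simplex iteration, and $O((q+1)^2m^2n)$ further operations. For a Markov decision chain with $m$ states, $n$ state-action pairs, real data, and any chain structure, this gives a Blackwell optimal policy in $\tilde O(mn^2\log 2\tau)$ operations, where $\tau$ bounds the mean return times and transient visit counts of one such policy. With fast matrix multiplication, an exactly optimal policy for a given discount factor $\beta$ takes $\tilde O(n^{2.53}\log[2/(1-\beta)])$ operations. The algorithms are deterministic, and operations are counted in exact real arithmetic.

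## 1. INTRODUCTION

Jeroslow [9] solved the *asymptotic linear programming* problem by running the simplex method over the field of rational functions, and Hordijk, Dekker, and Kallenberg [8] used this approach to find Blackwell optimal policies. Lamond [13, 14] replaced the rational functions by series expansions. He asked in [14] whether an asymptotic iteration can be made as cheap as an ordinary one, and obtained a basis update in $O(m^2)$ real arithmetic operations (*flops*) for pencils of index one and nearly full rank. Pricing may still require about $m$ terms of the series, and the number of iterations is not bounded there. A related method is given in [6].

The same factor $m$ appears when polynomial algorithms are used. Take a dense Markov decision chain with $n=O(m)$ and $\ell$-bit data. The solvers of [3, 5] handle one ordinary linear program of this kind in $\tilde O(m^{\omega+1}\ell)$ flops, where $\omega\geqslant2$ is their matrix multiplication exponent, about 2.38. For a Blackwell optimal policy the bound becomes $\tilde O(m^{\omega+2}\ell)$, whether one solves programs order by order as in [18] or substitutes a sufficiently large number for $t$.

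A similar loss separates exact from approximate optimization when the data are real and the discount factor $\beta$ is given. For a fixed number of actions per state, Ye's exact method [22] takes $O(m^4\log[m/(1-\beta)])$ flops. Discarding actions by repeated approximate solution takes on the order of $m$ solves, which is at least cubic for dense data. See [7] for recent work on exact algorithms. The simplex bounds of [12, 23] are proportional to the ratio of the largest to the smallest positive basic variable, and the algorithms of [1, 4] are polynomial in the logarithm of such a ratio. A strongly polynomial algorithm for general linear programs has now appeared [24], but its exponent is 50.

In this paper we take up Lamond's question for the whole computation. We give a pivoting method in which all orders of the expansion, and all scales of the objective, share one budget of pivots. A pivot is a rank-one update of a real matrix followed by a ratio test. The budget depends only on the number of variables and on the sizes of the entries of *one* optimal solution. For Markov decision chains with $n=O(m)$ there are three consequences.

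- A Blackwell optimal policy is found in $\tilde O(m^3)$ flops if one such policy has polynomially bounded mean return times and transient visit counts. Up to logarithms, this is the cost of a single factorization in [13].
- For arbitrary $\ell$-bit data, a Blackwell optimal policy is found in $\tilde O(m^{3.53}\ell)$ flops.
- An exactly optimal $\beta$-discounted policy is found in $\tilde O(m^{2.53}\log[2/(1-\beta)])$ flops. We know of no earlier subcubic bound for dense real data, even with $\beta$ fixed.

Several ingredients are borrowed. Rescaling one variable at a time by rank-one updates is due to Karmarkar [11]; see also [21], where the count depends on the bit length of the objective. Coordinatewise neighborhoods of the central path are used in [3, 5], and changes of coordinates are counted over dyadic windows in [16]. We fix variables at zero in the spirit of [4, 20, 22]. Jiang [10] carries one potential through successive reductions of dimension in a cutting plane method. The new point is Lemma 5.2. It bounds the movement of the variables by a potential whose total increase is independent of the objectives and of how many there are.

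Our method passes through the interior of the feasible set, so it is not a simplex rule. We claim nothing about numerical stability or the bit lengths of intermediate numbers. The constants and logarithmic factors are large and have not been optimized. The exponent 2.53 also remains above that of the best approximate solvers.

The bounds are stated in Section 2 and applied to Markov decision chains in Section 3. The pivoting method is described in Section 4, and its pivots are counted in Section 5. Section 6 treats coefficients that vary with time. The main results are Theorems 2.1, 2.2, 3.1, and 5.4.

## 2. DEFINITION OF THE PROBLEM AND STATEMENT OF THE BOUNDS

The problem is to

$$\text{maximize } c(t)x\qquad\text{subject to } A(t)x=b(t)\text{ and } x\geqslant0, \tag{1}$$

where $A(t)$ is $m\times n$, $m\leqslant n$, and all entries are real polynomials of degree at most $\kappa$. A vector of rational functions is feasible, or optimal, if it is so for all sufficiently large $t$. We make no assumption on rank, index, or degeneracy. Our hypothesis involves an integer $q\geqslant0$ and a real number $\Gamma\geqslant1$.

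**H($q,\Gamma$).** *There is an optimal solution $x^*(t)$, each of whose entries is either zero or asymptotic to some $\xi t^k$ with $|k|\leqslant q$ and $1/\Gamma\leqslant\xi\leqslant\Gamma$.*

By Cramer's rule, every solvable problem satisfies this for some $\Gamma$ and some $q\leqslant m\kappa$. Put

$$\nu=(2q+1)n\qquad\text{and}\qquad L=\log_2(2\nu\Gamma).$$

The notation $\tilde O$ hides a fixed power of $\log(2\nu L)$. Comparisons count as flops, a prime denotes transposition, $e$ is the column of ones, and $e_j$ is the $j$th unit column.

**THEOREM 2.1.** *Given $q$ and $\Gamma$ for which* H($q,\Gamma$) *holds, one can find a set $J$ of variables such that every feasible solution vanishing outside $J$ is optimal, together with one such solution. The algorithm makes $O(\nu L\log^{10}(2\nu L))$ real pivots, and its total number of flops is*

$$\tilde O(\nu L\,mn)+O\big((\kappa+q+1)^2m^2n\big).$$

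*With fast matrix multiplication, it can also be run in $\tilde O(\nu L\,n^{1.53})+O((\kappa+q+1)^2n^3)$ flops.*

The solution is specified by a set of independent columns and by monomial values for the remaining variables. It need not be basic.

Now let $A$ and $b$ be constant. Maximizing $(c^1+t^{-1}c^2+\cdots+t^{1-K}c^K)x$ for large $t$ then amounts to maximizing $c^1x,\dots,c^Kx$ lexicographically. In this case we take $q=0$, and the cubic term disappears.

**THEOREM 2.2.** *Let $A$, $b$, and $c^1,\dots,c^K$ be real, with $K\leqslant n$. Suppose we are given $\Gamma$ such that some lexicographically optimal solution has all its nonzero entries in $[1/\Gamma,\Gamma]$. Then a lexicographically optimal solution can be found in $\tilde O(nL\min\{mn,n^{1.53}\})$ flops.*

For example, if $A$ and $b$ are integral and an optimum exists, any bound on the absolute subdeterminants of $(A\;\,b)$ serves as $\Gamma$, whatever the objectives are.

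## 3. SPECIAL CASE: MARKOV DECISION CHAINS

Consider a chain with $m$ states and $n$ state-action pairs, rewards $r_{ia}$, and transition probabilities $p_{iaj}$. A policy is *Blackwell optimal* if it is optimal for all discount factors sufficiently close to 1. By [8] and [14, Section 4], these policies correspond to the optimal bases of

$$\max\sum_{i,a}r_{ia}x_{ia}\quad\text{s.t.}\quad\sum_{i,a}\big[\delta_{ij}+t(\delta_{ij}-p_{iaj})\big]x_{ia}=1\ \text{ for all } j,\qquad x\geqslant0. \tag{2}$$

Fix one Blackwell optimal policy. Let $\tau\geqslant 1$ bound the mean return time of each of its recurrent states, and the expected number of visits to each of its transient states when starting there.

**THEOREM 3.1.** *Let the rewards and transition probabilities be arbitrary real data.*

(a) *A Blackwell optimal policy can be found, without knowledge of $\tau$, in $\tilde O(mn^2\log2\tau)$ flops, and also in $\tilde O(n^{2.53}\log2\tau+n^3)$ flops.*

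(b) *For a given $\beta\in(0,1)$, an optimal $\beta$-discounted policy can be found in $\tilde O(\min\{mn^2,n^{2.53}\}\log[2/(1-\beta)])$ flops.*

*Proof.* Let $P$ be the transition matrix of the fixed policy. With $\beta=t/(1+t)$, its basic variables in (2) form the row vector

$$e'[I+t(I-P)]^{-1}=(1-\beta)\,e'\sum_{k\geqslant0}\beta^kP^k .$$

For a recurrent state $j$, the $j$th entry tends to $\sum_iP^*_{ij}$, where $P^*$ is the limiting matrix. This limit lies in $[1/\tau,m]$, since $1/P^*_{jj}$ is the mean return time. For a transient state $j$, the entry multiplied by $t$ tends to $\sum_i\sum_k(P^k)_{ij}$, which lies in $[1,m\tau]$.

Thus H($1,m\tau$) holds, and Theorem 2.1 applies with $\kappa=q=1$. Since $J$ supports a feasible solution, it contains an action of every state. Any policy chosen from $J$ gives a feasible solution vanishing outside $J$, and so is Blackwell optimal.

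If $\tau$ is unknown, we try $\Gamma=2,4,16,256,\dots$. A run is abandoned if it exceeds its operation bound, meets an undefined step, or yields no policy. Otherwise we test the policy. Its basis is nondegenerate, so it is optimal exactly when no reduced price is positive. By [14, Section 3], the first $m+2$ terms of the series decide this, in $O(m^2n)$ flops. The first guess with $\Gamma\geqslant m\tau$ succeeds, which proves (a).

For (b), use the constraints $\sum_{i,a}(\delta_{ij}-\beta p_{iaj})x_{ia}=1$. The basic variables of every policy lie in $[1,m/(1-\beta)]$, so Theorem 2.2 gives an optimal $x$. Choose in each state an action with $x_{ia}>0$. This policy is optimal by complementary slackness. ∎

Suppose every positive transition probability is at least $p$. A state that can be reached from another can be reached along a path of probability at least $p^{m-1}$. Hence stationary probabilities within a recurrent class are at least $p^{m-1}/m$, and a transient state is left forever with probability at least $p^{m-1}$. We may therefore take $\tau=mp^{-m}$. For $\ell$-bit data this gives $\log\tau=O(m\ell)$, and the bound quoted in Section 1.

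## 4. A PIVOTING METHOD BASED ON RANK-ONE UPDATES

We first solve a problem that involves no parameter $t$. There is an unknown vector $z\geqslant0$ in $\mathbb R^\nu$ whose nonzero entries lie in $[\sigma,1]$, with $\sigma\in(0,1]$ known. We maintain an affine space $W$ containing $z$, initially $\mathbb R^\nu$, and a point $x\geqslant0$ of $W$. We receive *requests* of two kinds, each of which may depend on the earlier answers.

- An *equation request* gives a row vector $c$ and the number $cz$. We change signs if necessary so that $cx\geqslant cz$.
- An *objective request* gives a row vector $c$ such that $z$ minimizes $cy$ over $\{y\in W:y\geqslant0\}$.

A request is served by shrinking $W$ until $c$ is constant on it. We may add only the requested equation, and equations $y_j=0$ for which $z_j=0$.

The method has a tolerance $\epsilon$, chosen as follows:

$$\Lambda=\lceil\log_2(36\nu/\sigma)\rceil,\qquad h=\min\{i\geqslant1:2^{i-1}>2^{30}i^{10}\nu\Lambda\},\qquad\epsilon=2^{-12}h^{-4}. \tag{3}$$

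Then $h=O(\log\nu\Lambda)$ and $2^h=O(\nu\Lambda h^{10})$.

Each variable has a *scale* $d_j>0$. We write $u_j=x_j/d_j$ and call $|u_j-1|$ the *deviation* of $j$. Some variables are *marked*, which will mean that they vanish in $z$. A mark is never removed. Initially $x=d=e$ and nothing is marked.

While serving a request $c$, we keep a number $\lambda\geqslant0$ and use the convex quadratic function

$$M(y)=e'y+\sum_j\phi(y_j,d_j)+\lambda c(y-z),\qquad\phi(y,d)=\tfrac12\Big(\frac yd-2\Big)^2-\ln d. \tag{4}$$

Up to a constant, $\phi(y,d)$ is the second order Taylor polynomial of $-\ln y$ at $d$. Only the gradient of $M$ is ever computed, and it involves neither $z$ nor logarithms. We call $x$ *centered* if it minimizes $M$ on $W$. With the row vector $s$ given by $s_j=(2-u_j)/d_j$, this means that

$$(e'+\lambda c)(y-x)=s(y-x)\qquad\text{for all } y\in W. \tag{5}$$

The initial point is centered for $\lambda=0$.

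The *guards* are the inequalities $y_j\geqslant0$ for marked $j$ and, during an equation request, the inequality $cy\geqslant cz$. The point moves along line segments in $W$. When further movement would violate a guard, the move is *blocked*: it stops, and one such guard is added to $W$ as an equation. Each block lowers the dimension of $W$, so there are at most $\nu$ blocks in all. The method is given in Figure 1.

> *Step 0.* Set $\lambda=0$.
>
> *Step 1 (reset).* If all unmarked deviations are less than $\epsilon$, go to step 2. Otherwise choose an unmarked $j$ of largest deviation and set $d_j=x_j$. Mark $j$ if now $d_j<\sigma/4\nu$. Move $x$ toward the minimizer of $M$ on $W$, starting again after each block, until $x$ is centered. Repeat step 1.
>
> *Step 2 (advance).* If $c$ is constant on $W$, stop. Otherwise increase $\lambda$, keeping $x$ centered, until an unmarked deviation reaches $\epsilon$ or the move is blocked. Go to step 1.

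FIG. 1. Serving one request.

A request ends with $c$ constant on $W$, so $x$ remains centered when the next request sets $\lambda=0$. The scales and marks are carried over. A *pivot* is a reset or a block. Every advance ends in a block or is followed by a reset.

We now count the flops in a pivot. Call a variable *fixed* if a guard or a request has set it to zero, and *idle* if it has not yet appeared in any request. Since $M$ is separable, an idle variable keeps the value 1 and needs no attention.

**LEMMA 4.1.** *Suppose that at any time at most $n$ variables are neither fixed nor idle.*

(a) *If $W$ can always be described by the fixed variables and at most $m\leqslant n$ further equations, then each pivot and each request costs $O(mn)$ flops.*

(b) *In any case, $O(n^2)$ flops per request suffice, together with an amortized $O(n^{1.53})$ flops per pivot and per variable that ceases to be idle.*

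(c) *If $\nu=n$ and the requests are $O(n)$ vectors known in advance, their total cost in* (b) *is $O(n^{2.53})$.*

*Proof.* Let $D=\operatorname{diag}(d)$, let the columns of $Z$ be a basis of the directions of $W$, and put

$$\Pi=Z(Z'D^{-2}Z)^{-1}Z'.$$

A reset adds some $\alpha e_je_j'$ to $D^{-2}$. A block adds an equation with normal $a=e_j$ or $a=c'$. By the Sherman-Morrison formula and its limiting case, $\Pi$ becomes, respectively,

$$\Pi-\frac{\alpha(\Pi e_j)(\Pi e_j)'}{1+\alpha\Pi_{jj}}\qquad\text{or}\qquad\Pi-\frac{(\Pi a)(\Pi a)'}{a'\Pi a}. \tag{6}$$

An advance has direction $-\Pi c'$, which vanishes exactly when $c$ is constant on $W$. After a reset of $j$, the gradient of $M$ along $W$ is $\gamma e_j$ for a known scalar $\gamma$, so the step to the minimizer is $-\gamma\Pi e_j$. A partial step only changes $\gamma$. Hence a request needs one product $\Pi c'$. A pivot needs $O(1)$ columns of $\Pi$, the update (6), and $O(n)$ flops for the ratio test and the update of $\Pi c'$.

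For (a), describe $W$ on the remaining variables by independent rows $R$, and store $G=(RD^2R')^{-1}$. Then $\Pi=D^2-D^2R'GRD^2$ can be applied to a vector in $O(mn)$ flops. Changing a scale or dropping a column is a rank-one update of $G$, and adding or dropping a row is done by the bordering formula. If dropping column $j$ would make the rows dependent, then $e_j'D^2R'G$ exhibits the dependence, and we drop one of the rows involved first.

For (b), we postpone the updates as in [19]. Store the relevant $n\times n$ block of $\Pi$ as an explicit matrix plus at most $n^{0.53}$ terms of rank one. A column then costs $O(n^{1.53})$ flops. When the list is full, we add its terms to the matrix by one rectangular multiplication, which takes $O(n^{2.06})$ flops by [15]. A variable that ceases to be idle takes a vacant position $j$, by the update $+e_je_j'$.

For (c), let $V$ consist of the identity matrix and the transposed request vectors. Store $V'\Pi V$ in the same way. Its initial value $V'V$ costs $O(n^{2.53})$ flops, and every vector required in (6) or in a request can be read from its columns. ∎

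## 5. THE NUMBER OF PIVOTS

Number the resets consecutively over all requests. Let *state* 0 be the initial state, and let state $i\geqslant1$ be the state just before the $i$th reset. All these states are centered. Let $F_i$ be the value of $M(x)$ in state $i$. For $i\geqslant1$, let $j_i$ be the variable about to be reset, and let $\mu_i\geqslant\epsilon$ be its deviation. Note that $\mu_1=\epsilon$.

Put $\theta=3\epsilon$, so that $\theta<1/10$. Call $b$ *regular* if state $b$ occurs and $\mu_i\leqslant\theta$ for $1\leqslant i\leqslant b$. We shall use the identities

$$\frac{\partial\phi}{\partial d}=-\frac{(u-1)^2}d,\qquad\phi(y,d)=\tfrac12-\ln y+E(u),\qquad E(u)=\int_1^u\frac{(v-1)^2}v\,dv, \tag{7}$$

where $u=y/d$, and $y>0$ in the second identity. If $|u-1|\leqslant\theta$, then $|E(u)|\leqslant0.4\,\theta^3$.

**LEMMA 5.1.** *Let $b$ be regular.*

(a) *Up to state $b+1$, or throughout if there is no such state, we have $z\in W$, $x\geqslant0$, and $cx\geqslant cz$. Unmarked variables are positive, marked variables vanish in $z$, and every advance is finite.*

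(b) $F_b-F_0\leqslant\nu\Lambda$.

(c) *If $\mu_{b+1}>\epsilon$, then $\mu_{b+1}\leqslant\mu_b+2\mu_b^2$ and $F_{b+1}\leqslant F_b+\theta^3/2$.*

*Proof.* By induction, the assertions of (a) hold up to state $b$. In that state, (5) with $y=z$ gives

$$e'x+\lambda c(x-z)+sz=e'z+sx. \tag{8}$$

Every term $s_jz_j$ is nonnegative, since $s_j>0$ for unmarked $j$ and $z_j=0$ for marked $j$. Also $s_jx_j=1-(u_j-1)^2\leqslant1$ and $e'z\leqslant\nu$. Hence $sz\leqslant2\nu$. An unmarked $j$ has $s_jx_j\geqslant\frac12$, so $z_j\leqslant4\nu x_j$. If reset $b$ marks $j$, it follows that $z_j<\sigma$, that is, $z_j=0$.

An unmarked scale is at least $\sigma/4\nu$, and a reset at most halves it. Thus all scales are at least $\sigma/8\nu$. By (8),

$$F_b\leqslant\nu+\sum_j\big[s_jx_j+\phi(x_j,d_j)\big]=\nu+\sum_j\big[2-\tfrac12u_j^2-\ln d_j\big]\leqslant3\nu+\nu\ln\frac{8\nu}\sigma .$$

Since $F_0=3\nu/2$, this proves (b).

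Now let $b\geqslant1$ and $j=j_b$. The reset changes $M(x)$ by $-E(u_j)\leqslant\theta^3/2$, and it changes the gradient at $x$ by $-(\mu_b^2/x_j)e_j$. With the new scales, and with $v=D^{-1}(y-x)$, we therefore have

$$M(y)-M(x)=-\mu_b^2v_j+\tfrac12\|v\|^2\qquad(y\in W).$$

The moves in step 1 do not increase $M$, so $\|v\|\leqslant2\mu_b^2$ throughout them. The unmarked deviations thus remain at most $\mu_b+2\mu_b^2<1$. If step 2 is reached before the next reset, then $\mu_{b+1}=\epsilon$. This proves (c).

Unmarked variables also stay positive during advances, and the guards keep marked variables nonnegative. Every guard holds with equality at $z$, so $z$ stays in $W$. The inequality $cx\geqslant cz$ is a guard in an equation request, and it follows from $x\in W$ and $x\geqslant0$ in an objective request. An infinite advance would drive $cx$ to $-\infty$, which is impossible. This proves (a). ∎

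Let $a<b$, and let $x$ and $\hat x$ be the points in states $a$ and $b$. Define

$$\Delta_j(a,b)=\min\{|\ln(\hat x_j/x_j)|,1\}$$

if $j$ is unmarked in state $b$, and $\Delta_j(a,b)=0$ otherwise. Put $T_i=F_i+\theta^3i$.

**LEMMA 5.2.** *If $a<b$ and $b$ is regular, then $\sum_j\Delta_j(a,b)^2\leqslant4(T_b-T_a)$.*

*Proof.* Quantities with a hat belong to state $b$, and the others to state $a$. We have

$$\hat\lambda\hat c(\hat x-z)\geqslant\lambda c(\hat x-z).$$

Within one request, this holds because $\hat\lambda\geqslant\lambda$ and $c\hat x\geqslant cz$. If the request $c$ has already been served, the right side is zero and the left side is nonnegative. Since $\hat x\in W$, Equation (5) now gives

$$F_b-F_a\geqslant\sum_jB_j,\qquad B_j=\phi(\hat x_j,\hat d_j)-\phi(x_j,d_j)+s_j(\hat x_j-x_j). \tag{9}$$

There are three cases. In case 1, $j$ is not reset between the two states. As $-s_j$ is the derivative of $\phi(\cdot,d_j)$ at $x_j$, we get $B_j=\frac12(\hat u_j-u_j)^2$. If $j$ is unmarked, then $|\hat u_j-u_j|\geqslant(1-\theta)\Delta_j$. Hence $B_j\geqslant\Delta_j^2/4$, whether or not $j$ is marked.

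In case 2, $j$ is reset and is marked in state $b$. Then $\hat d_j<\sigma/4\nu\leqslant d_j$, so $\phi(\hat x_j,\hat d_j)\geqslant\phi(\hat x_j,d_j)$ by (7). Convexity gives $B_j\geqslant0=\Delta_j^2/4$.

In case 3, $j$ is reset and is unmarked in state $b$. Put $y=\ln(\hat x_j/x_j)$ and $w=s_jx_j\in[1-\theta^2,1]$. By (7),

$$B_j=w(\exp y-1-y)-(1-w)y+E(\hat u_j)-E(u_j).$$

For $y\leqslant0$ we have $\exp y-1-y\geqslant\frac13\min\{y^2,1\}$, so the first two terms sum to at least $\Delta_j^2/4$. For $y\geqslant0$ they sum to at least

$$0.495\,y^2-\theta^2y\geqslant y^2/4-2\theta^4.$$

In both situations $B_j\geqslant\Delta_j^2/4-2\theta^4-0.8\,\theta^3\geqslant\Delta_j^2/4-\theta^3$.

Case 3 occurs for at most $b-a$ variables, so the result follows from (9). ∎

Lemma 5.2 compares all variables over the same interval. To allow each variable its own intervals, we use the dyadic argument of Rademacher and Menshov. Let $N=2^{h-1}$.

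**LEMMA 5.3.** *Let $a<b\leqslant N$, with $b$ regular. Consider a family of triples $(j,k,i)$ such that $a\leqslant k<i\leqslant b$ and $j$ is unmarked in state $i$. Suppose the intervals $[k,i]$ belonging to the same $j$ have disjoint interiors. Then*

$$\sum\Delta_j(k,i)^2\leqslant8h^2(T_b-T_a).$$

*Proof.* Split each $[k,i]$ into at most $2h$ intervals of the form $[r2^l,(r+1)2^l]$, with $0\leqslant l<h$. By the triangle and Cauchy-Schwarz inequalities, $\Delta_j(k,i)^2$ is at most $2h$ times the sum of $\Delta_j^2$ over the pieces. No pair consisting of a variable and a piece is used twice.

Lemma 5.2 shows that $T_i$ is nondecreasing. It also shows that, for each $l$, the sum of $\Delta_j^2$ over all variables and all dyadic intervals of length $2^l$ inside $[a,b]$ is at most $4(T_b-T_a)$. There are $h$ values of $l$. ∎

**THEOREM 5.4.** *The method of Figure 1 serves any sequence of valid requests with fewer than $N$ resets, and hence with $O(\nu\Lambda\log^{10}(\nu\Lambda))$ pivots in all. Throughout, $z\in W$, $x\geqslant 0$, and $x_j=0$ only if $z_j=0$.*

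*Proof.* We first show that $\mu_i\leqslant2\epsilon$ for all states $1\leqslant i\leqslant N$. Suppose that $b\leqslant N$ is the first exception. By Lemma 5.1(c), $\mu_b\leqslant2\epsilon+8\epsilon^2\leqslant\theta$, so $b$ is regular.

Put $\eta=\epsilon/h$. For $l=0,\dots,h$, let $a_l$ be the last index in $[1,b]$ with $\mu_{a_l}\leqslant2\epsilon-l\eta$. It exists because $\mu_1=\epsilon$. Put $g_l=b-a_l$, so that $g_0=1$.

Fix $l<h$. All states after $a_{l+1}$, up to $b$, have $\mu_i>\epsilon$. Lemma 5.1(c) therefore gives

$$T_b-T_{a_{l+1}}\leqslant\tfrac32\theta^3g_{l+1}.$$

For each $i$ with $a_l<i\leqslant b$, put $j=j_i$. Let $k$ be the later of $a_{l+1}$ and the index of the preceding reset of $j$, if there is one. Measure $x_j$ against the scale $d_j$ in force in state $i$. In state $i$ we have $|x_j/d_j-1|>2\epsilon-l\eta$. In state $k$ this quantity is zero if $j_k=j$, and otherwise it is at most $2\epsilon-(l+1)\eta$. Hence $\Delta_j(k,i)\geqslant\eta/2$.

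These $g_l$ triples satisfy the conditions of Lemma 5.3 on $[a_{l+1},b]$. Thus

$$g_l\,\eta^2/4\leqslant12h^2\theta^3g_{l+1},\qquad\text{that is,}\qquad g_l\leqslant1296\,h^4\epsilon\,g_{l+1}\leqslant g_{l+1}/2 .$$

It follows that $g_h\geqslant2^h>N$, a contradiction. So every state up to $N$ is regular.

Now suppose that state $N$ occurs. For each $i=1,\dots,N$, let $k$ be the index of the preceding reset of $j_i$, or 0 if there is none. Then $\Delta_{j_i}(k,i)\geqslant\epsilon/2$. Lemmas 5.3 and 5.1(b) give

$$N\epsilon^2/4\leqslant8h^2(\nu\Lambda+27\epsilon^3N).$$

Since $864h^2\epsilon\leqslant\frac12$, we get $N\leqslant64h^2\nu\Lambda/\epsilon^2=2^{30}h^{10}\nu\Lambda$, contrary to (3). The remaining assertions follow from Lemma 5.1(a). ∎

*Proof of Theorem 2.2.* Divide $b$ by $\Gamma$, and let $z$ be the optimal solution of the hypothesis divided by $\Gamma$. Take $\nu=n$ and $\sigma=\Gamma^{-2}$. Request the $m$ equations, and then the objectives $-c^1,\dots,-c^K$.

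When $-c^k$ is requested, every nonnegative point of $W$ is feasible and agrees with $z$ on the earlier objectives. The request is therefore valid. The final point is feasible and agrees with $z$ on all the objectives. The cost follows from Theorem 5.4 and Lemma 4.1. ∎

## 6. WHEN THE COEFFICIENTS VARY WITH TIME

We now prove Theorem 2.1 by turning (1) into a single sequence of real requests. Put $\rho=1/t$ and divide the variables by $\Gamma t^q$. Clear the negative powers of $\rho$, and change the sign of the objective. Keeping the same letters, we obtain

$$\text{minimize } c(\rho)y\qquad\text{subject to } A(\rho)y=b(\rho)\text{ and } y\geqslant0, \tag{10}$$

for small $\rho>0$. Here $A$ and $c$ are polynomial of degree at most $\kappa$, and $b$ is polynomial of degree at most $\kappa+q$. Each nonzero entry of $x^*$ now has a leading term $\xi\rho^k$ with $0\leqslant k\leqslant2q$ and $\Gamma^{-2}\leqslant\xi\leqslant1$.

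The pivoting method is run with $\sigma=\Gamma^{-2}$ on $\nu$ variables, indexed by the pairs $(j,k)$ with $1\leqslant j\leqslant n$ and $0\leqslant k\leqslant2q$. The unknown vector is given by $z_{jk}=\xi$ if $\xi\rho^k$ is the leading term of $x_j^*$, and $z_{jk}=0$ otherwise.

Each column $j$ of (10) has a level $k_j$, initially 0. The variable $(j,k_j)$ is called *live*, and requests always refer to the live variables. Each row $i$ has a weight $w_i$, initially $\kappa$. The algorithm is given in Figure 2. Its step 2 is the shuffle operation of [17], with the row chosen by degree as in [2].

> Request the equations $A(0)y=b(0)$. Then repeatedly carry out the first applicable step.
>
> *Step 1.* If a live variable $(j,k_j)$ has value zero, request the equation that fixes it at zero. If $k_j=2q$, delete column $j$. Otherwise multiply column $j$ of $A$ and $c$ by $\rho$, and increase $k_j$ by 1.
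>
> *Step 2.* If $vA(0)=0$ for some $v\ne0$, choose a row $i$ of largest weight among those with $v_i\neq0$. Replace it by $v(A\;\,b)/\rho$, and decrease $w_i$ by 1. If now $w_i<-2q$, discard the row. Otherwise request its equation at $\rho=0$.
>
> *Step 3.* If $c(0)=vA(0)$ for some $v$, replace $c$ by $(c-vA)/\rho$. Stop when this has been done more than $(m+1)\kappa+2q$ times in all.
>
> *Step 4.* Request the objective $c(0)$.

FIG. 2. The algorithm for asymptotic programs.

**LEMMA 6.1.** *The data remain polynomial, all requests in Figure 2 are valid, and the following assertions hold between steps.*

(a) *Deleted columns have $x_j^*=0$. The vector $(\rho^{-k_j}x_j^*)$ is optimal for the current program, and it tends to $(z_{j,k_j})$ as $\rho\to0$.*

(b) *$W$ is defined by $A(0)y=b(0)$ on the live variables and by the vanishing of the fixed variables. The latter include all formerly live variables.*

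(c) $\deg A_{ij}\leqslant w_i+k_j$, $\ \deg b_i\leqslant w_i+q$, *and* $\deg c_j\leqslant\kappa+k_j$.

*Proof.* Assertion (a) holds initially. It implies that $z$ satisfies $A(0)y=b(0)$, so the initial requests are valid. After them (b) holds, and (c) is clear.

In step 1, Theorem 5.4 gives $z_{j,k_j}=0$. So either $x_j^*=0$ or its order exceeds $k_j$, and only the former is possible when $k_j=2q$. This preserves (a). The new column of $A(0)$ is zero and the new live variable is unconstrained, which preserves (b). The degrees rise with the level, as (c) allows.

In step 2, we have $vb(0)=0$ because $z$ satisfies $A(0)y=b(0)$. The new row is therefore polynomial, and the system is unchanged for $\rho>0$. The equation removed from $A(0)y=b(0)$ is redundant, and the new one holds at $z$ by (a). The choice of $i$ preserves (c). By (c), a discarded row is identically zero.

Step 3 changes the objective on the feasible set only by a constant and a positive factor. It preserves (c), since all weights are at most $\kappa$.

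In step 4, the current point $x$ is positive on the live variables, and $A(0)$ has independent rows. Choose columns $B$ with $A_B(0)$ nonsingular. Any positive solution of $A(0)y=b(0)$ is the limit of feasible solutions of the current program: keep its nonbasic entries, and solve for the basic ones. By (a), its value under $c(0)$ is at least that of $z$. Every nonnegative solution of $A(0)y=b(0)$ is a limit of positive ones, on the segment joining it to $x$. So $z$ minimizes $c(0)$ over the nonnegative points of $W$, as required. ∎

*Proof of Theorem 2.1.* Put $\bar\kappa=\kappa+2q+1$. Step 1 occurs at most $\nu$ times, step 2 at most $m\bar\kappa$ times, and step 3 at most $(m+1)\bar\kappa$ times. At the start of step 4, no live variable is fixed and $c(0)$ is not constant on $W$. Serving the request therefore fixes a live variable, so step 1 follows. Hence the algorithm stops, after $O(\nu+m\bar\kappa)$ requests.

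Let $J$ be the set of columns that remain. We claim that the objective of (10) is constant on the solutions of its equations that vanish outside $J$. Denote the initial data of (10) by $A^0$ and $c^0$. If the claim fails, Cramer's rule gives a polynomial vector $f$, of degree at most $m\kappa$ and supported in $J$, with

$$A^0f=0\qquad\text{and}\qquad c^0f\ne0.$$

At any time, put $\tilde f_j=\rho^{2q-k_j}f_j$. This is a polynomial vector with $A\tilde f=0$. The product $c\tilde f$ is divided by $\rho$ in step 3 and is unchanged by the other steps. After $r$ occurrences of step 3, the polynomial $c\tilde f$ therefore equals $\rho^{2q-r}c^0f$. Since $\deg(c^0f)\leqslant(m+1)\kappa$, we must have $r\leqslant(m+1)\kappa+2q$. This contradicts the stopping rule and proves the claim.

As $x^*$ vanishes outside $J$, every feasible solution vanishing outside $J$ is optimal. At termination, the live variables are positive and $A(0)$ has independent rows. The construction at the end of Lemma 6.1 gives such a feasible solution. In the variables of (1), its nonbasic entries in $J$ are the monomials $\Gamma x_{j,k_j}t^{q-k_j}$.

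It remains to count flops. To find the vectors $v$ and the basis $B$, we keep a nonsingular matrix $U$ such that $UA(0)$ consists of zero rows and of rows containing an identity submatrix. Deleting a dependent row, appending a row, or setting a column to zero requires $O(m)$ row operations to restore this form, or $O(mn)$ flops. By Lemma 6.1(c), all polynomials have at most $\bar\kappa$ coefficients. Steps 2 and 3 thus cost $O(mn\bar\kappa)$ flops each. The work outside the pivoting method is therefore

$$O(\nu mn+\bar\kappa^2m^2n).$$

Theorem 5.4 bounds the number of pivots over all requests, with $\Lambda=O(L)$. By Lemma 6.1(b), Lemma 4.1 applies, and its parts (a) and (b) give the two stated bounds. ∎
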